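# The Steiner Traveling Salesman Problem on a Graph: When the Cutset Inequalities Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $G$ be a connected graph with a set $T$ of at least two terminals. The Steiner Traveling Salesman Problem asks for a shortest closed walk through $T$. We prove that its cutset relaxation is exact for all nonnegative lengths if and only if $(G,T)$ has none of three rooted minors: the theta, the pyramid and the prism. Consequently exactness is decided by the six-element subsets of $T$. The relaxation has only integral extreme points if and only if the last two minors are absent. Finally, suppose that all three are absent and that the lengths are nonnegative integers making every cycle even. Then the length of a shortest tour is twice the size of a largest integral packing of cutsets that separate terminals.

## 1. Introduction

A *network* is a pair $(G,T)$, where $G=(N,E)$ is a connected loopless graph and $T\subseteq N$ is a set of at least two *terminals*. A *tour* is a closed walk that visits every terminal. We identify it with the vector recording how often it uses each edge. Given lengths $l:E\to\mathbb R_+$, the Steiner Traveling Salesman Problem asks for a shortest tour. In routing terms, $G$ is a road map and $T$ is the set of customers.

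For $S\subseteq N$, we write $\delta(S)$ for the set of edges leaving $S$, $\gamma(S)$ for the set of edges inside $S$, and $G(S)$ for the induced subgraph. The sum of a vector $x$ over an edge set $U$ is $x(U)$, and its sum over the edges between $A$ and $B$ is $x(A,B)$. Cycles have no repeated node.

Call $S$ a *Steiner set*, and $\delta(S)$ a *Steiner cutset*, if both shores $S$ and $N-S$ contain a terminal. Every tour belongs to

$$P(G,T)=\{x\in\mathbb R^E_+ : x(\delta(S))\ge 2 \text{ for every Steiner set } S\}.$$

Minimizing $lx$ over this polyhedron gives the subtour, or Held–Karp, bound. We call the network *exact* if this bound equals the length of a shortest tour for every $l\ge0$. Equivalently, every extreme point of $P(G,T)$ is a tour.

Cornuéjols, Fonlupt and Naddef [3] asked, for $T=N$, which graphs are exact and which give an integral polyhedron. They found three kinds of configurations that destroy exactness: paths, wheelbarrows and bicycles. They also formulated the problem for general $T$ and solved it in series-parallel graphs.

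For $T=N$, the first question was answered by Fonlupt and Naddef [5]. The answer to the second is in Conforti, Fiorini and Pashkovich [1]; see also Vandenbussche and Nemhauser [11]. For general $T$, Conforti and Kaibel [2] determined the extreme points when $|T|\le5$, in the equivalent language of Steiner cut dominants.

We answer both questions for every $G$ and every $T$. The answers depend on where the terminals lie. A large grid contains all the minors excluded in [5], yet it is exact whenever at most one terminal lies off its boundary. Nor can one apply [5] after replacing the nonterminals by shortest paths, since that operation creates minors which $G$ does not have.

In Section 2 we define three networks with six terminals each: the theta, the pyramid and the prism. They are the skeletons of the smallest path, wheelbarrow and bicycle configurations. We show that a network containing one of them as a minor is not exact.

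In Section 3 we study a minimal network with a fractional extreme point. The plan of that section, which passes through half-integrality and two-node cutsets, comes from [1]. The new work is in controlling the nonterminals, which satisfy no degree equation and need not be well connected to $T$.

Section 4 contains the main results. The polyhedron $P(G,T)$ is integral if and only if there is no pyramid or prism minor. The network is exact if and only if there is no theta minor either. Applications to planar graphs and to Steiner cut dominants follow.

In Section 5 we show that in an exact network the dual linear program has an integral optimum too, provided that the lengths are integers and every cycle has even length.

## 2. The Cutset Polyhedron and Three Obstructions

A network $(H,T')$ is a *minor* of $(G,T)$ if $G$ has disjoint node sets $B_v$, one for each node $v$ of $H$, such that

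(2.1) each $G(B_v)$ is connected,

(2.2) the edges $vw$ of $H$ are represented by distinct edges of $G$ between $B_v$ and $B_w$,

(2.3) $B_v$ contains a terminal for every $v\in T'$.

This is the usual rooted minor relation, and it is transitive.

If $G(S)$ is connected, $G/S$ is obtained by contracting $S$ to one node, which is a terminal exactly when $S$ contains one. Parallel edges are kept. When at least two terminals remain, we write $P(G/S)$ for the cutset polyhedron of this minor. Its Steiner cutsets are those of $G$ that do not split $S$. Hence every point of $P(G,T)$ restricts to a point of $P(G/S)$.

Take six terminals $a_1,a_2,a_3,b_1,b_2,b_3$ and the three edges $a_ib_i$. Connect each of the triples $\{a_1,a_2,a_3\}$ and $\{b_1,b_2,b_3\}$ either by a triangle or by a star centered at a new nonterminal. Two stars give the *theta*, a star and a triangle give the *pyramid*, and two triangles give the *prism*.

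**Theorem 2.1** If $(G,T)$ has a theta, pyramid or prism minor, there are integral lengths $l\ge0$ for which the minimum of $lx$ over $P(G,T)$ is 9, while every tour has length at least 10. In the case of a pyramid or a prism, no integral point attains the minimum.

**Proof:** Let $H$ be the minor. Since $G$ is connected, we may enlarge the sets $B_v$ so that they partition $N$. Give length 0 to the edges inside these sets. Give length 2 to the representatives of triangle edges, 1 to the other representatives, and 10 to all remaining edges.

Consider the nine Steiner sets $B_{a_i}$, $B_{b_i}$ and $B_{a_i}\cup B_{b_i}$. An edge $e$ lies in at most $2l(e)$ of their cutsets, with equality exactly when $l(e)\neq10$. So $lx\ge9$ on $P(G,T)$. Equality holds if and only if the nine cutsets have value 2 and $x$ vanishes on the edges of length 10. These conditions force the value $1/2$ on the triangle edges and 1 on the other representatives.

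Together with the value 2 inside the sets $B_v$, these values give a feasible point. Indeed, a triangle contributes to a cutset as much as a star whose center is placed with the majority of its neighbors, and the theta is 2-edge-connected.

A tour shorter than 10 would give a closed walk of the same length through the terminals of $H$. There the distance is 2 within a triple, 1 from $a_i$ to $b_i$, and 3 otherwise. A cyclic order of the six terminals changes triple 2, 4 or 6 times, and at most three of these steps have length 1. Its length is therefore at least 10, 10 or 12 respectively. ■

An extreme point $x$ of $P(G,T)$ vanishes outside the component of its support that contains $T$, and it is an extreme point for that component. So in studying $x$ we may assume $x>0$. Call a Steiner set $S$, or its cutset, *tight* if $x(\delta(S))=2$. The tight equations determine $x$. Thus every edge lies in a tight cutset, and there are no parallel edges.

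Two sets $S$ and $L$ *cross* if $S\cap L$, $S-L$, $L-S$ and $N-(S\cup L)$ are all nonempty. A family is *cross-free* if no two of its members cross. The next lemma is known; see [3] for $T=N$, and [8, 2] in general. We prove it in the form that we need.

**Lemma 2.2** Let $x>0$ be an extreme point of $P(G,T)$. Every tight set induces a connected subgraph. If $\mathcal L$ is any maximal cross-free family of tight sets, then $x$ is the unique solution of $z(\delta(S))=2$, $S\in\mathcal L$.

**Proof:** If a tight set were disconnected, a component of it containing a terminal would have a cutset of value less than 2.

Suppose that some tight cutset $\delta(S)$ is outside the linear span of the cutsets of $\mathcal L$. Choose such an $S$ crossing as few members as possible. By maximality it crosses some $L\in\mathcal L$. One of the pairs $\{S\cap L,S\cup L\}$ and $\{S-L,L-S\}$ consists of two Steiner sets, say $A$ and $B$. For a suitable edge set $D$, the incidence vectors satisfy

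$$\chi^{\delta(S)}+\chi^{\delta(L)}=\chi^{\delta(A)}+\chi^{\delta(B)}+2\chi^D .$$

Multiplying by $x$ shows that $A$ and $B$ are tight and that $D$ is empty. Every member crossing $A$ or $B$ crosses $S$, and $L$ crosses neither. So $\delta(A)$ and $\delta(B)$ are in the span, and then so is $\delta(S)$, a contradiction. ■

Such a family $\mathcal L$ is closed under complementation. In speaking of *the equations of $\mathcal L$*, we count each cutset once.

## 3. Minimal Networks with a Fractional Extreme Point

Call $(G,T)$ *critical* if $P(G,T)$ has a fractional extreme point, while every minor with a smaller total number of nodes, edges and terminals has an integral polyhedron. Throughout this section $(G,T)$ is critical and $x$ is a fractional extreme point. Then $x>0$. We let $\mathcal L$ denote a maximal cross-free family of tight sets.

Two facts will be used repeatedly. The first holds because $x$ is extreme and $P(G,T)$ is closed upwards.

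(3.1) There is no random integral point of $P(G,T)$ whose expectation is at most $x$.

By contrast, when $|S|\ge2$, the restriction of $x$ to a minor $G/S$ is the expectation of a random integral point $z$ of $P(G/S)$. This point satisfies every tight equation that does not involve $\gamma(S)$. We will obtain contradictions by extending $z$ to $G$.

For the second fact, let $S\in\mathcal L$ with $|S|\ge2$. The equations of $\mathcal L$ involving $\gamma(S)$ are those of the members properly contained in $S$. The columns of $\gamma(S)$ are linearly independent in these rows.

(3.2) If there are exactly $|\gamma(S)|$ such equations, then $x$ is integral outside $\gamma(S)$.

Indeed, every solution of the other equations then extends to a solution of the whole system. So the restriction of $x$ is an extreme point of $P(G/S)$.

**Lemma 3.1**

(a) A tight set with only one terminal is a singleton, and $\{t\}\in\mathcal L$ for every terminal $t$.

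(b) If $e$ is incident with a terminal, then $x_e\le1$.

(c) If $e$ is incident with a nonterminal $u$, then $x_e<x(\delta(u)-e)$. In particular $u$ has degree at least 3.

(d) Every cycle has an edge $e$ with $x_e<1$.

**Proof:** (a) Suppose that $S$ is tight, $S\cap T=\{t\}$ and $|S|\ge2$. Every subset of $S$ containing $t$ is a Steiner set. Hence the capacities $x$ admit a flow of value 2 from $t$ to $N-S$. Decompose it into weighted paths, each having only its last edge in $\delta(S)$. The paths ending with $e$ have total weight $x_e$.

Take the random point $z$ of $P(G/S)$. It places two units on $\delta(S)$. For each unit, say on $e$, choose a path ending with $e$ with probability proportional to its weight, and add the other edges of that path to $z$. The resulting vector $\hat z$ has expectation at most $x$.

Let $X$ be a Steiner set containing $t$. Then $X\cup S$ is also a Steiner set. A unit of $z$ on $\delta(X\cup S)$ either lies on an edge of $\delta(X)$ with no end in $S$, or ends a chosen path from $t$ to $N-X$. Therefore $\hat z(\delta(X))\ge z(\delta(X\cup S))\ge2$. This contradicts (3.1).

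The minimal members of $\mathcal L$ are pairwise disjoint. Choose one terminal in each, and call the chosen set $T'$. Every member of $\mathcal L$ is a Steiner set for $T'$, so $x$ is an extreme point of $P(G,T')$. Thus $T'=T$, and the minimal members are exactly the singletons $\{t\}$, $t\in T$.

(b) Suppose that $e\in\delta(t)$ and $x_e>1$. Let $X$ be tight with $t\in X$ and $e\in\delta(X)$. If $X\ne\{t\}$, then $X-t$ is a Steiner set by (a), and

$$x(\delta(X-t))\le 2-x_e+(2-x_e)<2.$$

So $\delta(t)$ is the only tight cutset containing $e$. If $E=\{e\}$, then $x_e=2$. Otherwise the other tight equations determine $x$ on $E-e$, where it is an extreme point of $P(G/e)$ and hence integral. The equation at $t$ then makes $x_e$ integral. In both cases $x$ is integral, a contradiction.

(c) Suppose that $x_e\ge x(\delta(u)-e)$. Extend the random point $z$ of $P(G/e)$ by $z_e=z(\delta(u)-e)$. If a Steiner cutset contains $e$, moving $u$ to the other shore gives a Steiner cutset of $G/e$ of no larger $z$-value. So the extension is feasible, contrary to (3.1).

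(d) Suppose that $x\ge1$ on a cycle $C$. If $C$ contains $T$, its incidence vector contradicts (3.1). Otherwise contract the nodes of $C$, and extend the random point $z$ by 1 on $C$ and 0 on its chords. A cutset that splits $C$ contains at least two of its edges. So the extension is feasible, again contrary to (3.1). ■

A *bar* is a tight set with two nodes. By Lemma 3.1(a), it consists of two terminals joined by an edge of value 1, called a *bar edge*. The first two parts of the next lemma adapt Lemmas 15 and 17 of [1].

**Lemma 3.2** There is a bar, the vector $2x$ is integral, and distinct bars are disjoint.

**Proof:** Terminals have degree at least 2, so $|N|\ge3$ and $\mathcal L$ has members with at least two nodes. Let $S$ be a minimal one, and let $k=|S\cap T|$. Only the $k$ equations at these terminals involve $\gamma(S)$. Hence $|S|-1\le|\gamma(S)|\le k$. When $S\subseteq T$, adding these equations gives $x(\gamma(S))=k-1$.

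Suppose that $|\gamma(S)|=k$. By (3.2), $x$ is integral outside $\gamma(S)$. If $S$ has a nonterminal, it has only one and $G(S)$ is a tree. Working from the leaves toward that node, the terminal equations show that $x$ is integral.

If instead $S\subseteq T$, then $G(S)$ has a single cycle, which is odd by independence. In the same way $x$ is integral off the cycle. The sum of $x$ over two consecutive edges of the cycle is an integer, and so is its sum over the whole cycle. As the cycle is odd, $x$ is again integral.

Thus $|\gamma(S)|=k-1$ and $S\subseteq T$. By Lemma 3.1(b), every edge of $\gamma(S)$ has value 1, so its ends form a bar. In particular $|T|\ge3$.

Let $\{a,b\}$ be a bar, and choose $\mathcal L$ to contain it. Only the equations at $a$ and $b$ involve the edge $ab$. For the random point $z$ of $P(G/ab)$, the number $z(\delta(a)-ab)$ lies in $\{0,1,2\}$ and has mean 1. Let $\bar z$ be an outcome where it equals 1, if there is one. Otherwise let $\bar z$ be the average of two outcomes where it equals 0 and 2. Extended by 1 on $ab$, the vector $\bar z$ satisfies all the equations of $\mathcal L$. So it equals $x$, and $2x$ is integral.

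Finally, suppose that $\{a,c\}$ and $\{c,b\}$ are distinct bars. Then $c$ has degree 2. If $T=\{a,b,c\}$, Lemma 3.1(a) applied to $N-\{a,c\}$ gives $N=T$, and $x$ is integral. Otherwise $\{a,b,c\}$ is a Steiner set, so it is tight and $a,b$ are not adjacent. The equations of $\{a,c\}$, $\{b\}$ and $\{a,b,c\}$ force $z_{cb}=1$ for the random point $z$ of $P(G/ac)$.

Put $z_{ac}=1$. A cutset containing both $ac$ and $cb$ has value at least 2. If it contains $ac$ but not $cb$, moving $c$ gives a Steiner cutset of $G/ac$ of the same value. This contradicts (3.1). ■

Thus an edge between two terminals is either a bar edge or has value $1/2$. We now turn to the connectivity of $G$.

**Lemma 3.3** Every nonempty set $X$ of nonterminals satisfies $x(\delta(X))\ge3/2$.

**Proof:** Take a minimal counterexample $X$. Then $G(X)$ is connected, and $\delta(X)$ has value at most 1 and at most two edges. By Lemma 3.1(c), $|X|\ge2$. So some tight cutset $\delta(Y)$ contains an edge of $\gamma(X)$.

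Each shore of $\delta(Y)$ is connected, meets $X$ and contains a terminal. Therefore each contains both ends of an edge of $\delta(X)$. These two edges form $\delta(X)$, and both have value $1/2$. Put $m=x(X\cap Y,X-Y)$. The cutset of the Steiner set $X\cup Y$ has value $2-m+1/2$, so $m\le1/2$. But then $x(\delta(X\cap Y))=m+1/2\le1$, contrary to the minimality of $X$. ■

**Lemma 3.4** Let $Y_1,\{u\},Y_2$ be a partition of $N$ into nonempty sets. Then $x(Y_1,Y_2)>0$, so $G$ is 2-connected. If both $Y_1$ and $Y_2$ contain terminals, then $x(Y_1,Y_2)\ge1$.

**Proof:** Suppose not. Then either no edge joins $Y_1$ to $Y_2$, or both sets contain terminals and they are joined by a single edge $e$ of value $1/2$.

Every tight set $X$ avoiding $u$ lies in $Y_1$ or in $Y_2$. Otherwise $X$, being connected, contains both ends of $e$, and

$$x(\delta(X\cap Y_1))+x(\delta(X\cap Y_2))=3 .$$

This is impossible, because one term is at least 2 and the other is at least $3/2$.

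So the tight equations fall into two groups. Group $i$ involves only the set $E_i$ of edges with an end in $Y_i$. The graph $G(N-Y_i)$ is connected, since a component missing $u$ would have a cutset of value at most $1/2$. If group $i$ determines $x$ on $E_i$, then this restriction is an extreme point of $P(G/(N-Y_i))$, and so it is integral.

If there is no edge $e$, both groups determine their variables and $x$ is integral. If $e$ exists, neither group does, because $x_e=1/2$. Choose a nonzero homogeneous solution of each group. Suitable multiples of these, not both zero, agree on the only common edge $e$. Together they form a nonzero homogeneous solution of the whole system, a contradiction. ■

**Lemma 3.5** Let $C_1$ and $C_2$ be node disjoint cycles, each containing at least two terminals. Then they are joined by three node disjoint paths.

**Proof:** Suppose not. By Menger's theorem and 2-connectivity, $G$ is the union of two connected, edge disjoint graphs $G_i=(N_i,E_i)$ with $C_i\subseteq G_i$ and $N_1\cap N_2=\{u,v\}$.

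We first show that every cutset separating $u$ from $v$ has value at least 2. Otherwise one of its shores, $X$, has no terminal, and $x(\delta(X))=3/2$. By symmetry assume that $v\in X$, $u\notin X$ and $x(\delta(X)\cap E_2)\le1/2$. Put $Y_2=N_2-X-u$ and $Y_1=N-Y_2-u$. Each $Y_i$ contains a terminal of $C_i$, and every edge between them lies in $\delta(X)\cap E_2$. This contradicts Lemma 3.4.

Let $k_i$ be the minimum value of a cutset of $G_i$ separating $u$ from $v$. We have just shown that $k_1+k_2\ge2$. Form $H_i$ by adding to $G_i$ a new edge $f$ from $u$ to $v$, and let $T_i=(T\cap N_i)\cup\{u,v\}$.

The network $(H_i,T_i)$ is a smaller minor of $(G,T)$. Indeed, by 2-connectivity, $G_{3-i}$ has two disjoint paths from $\{u,v\}$ to two terminals of $C_{3-i}$. Enlarge them to a partition of $N_{3-i}$ into two connected sets, contract both, and keep one edge between them.

Let $x^i$ agree with $x$ on $E_i$, and put $x^i_f=\max(0,2-k_i)$. Then $x^i\in P(H_i,T_i)$. It is fractional by Lemma 3.1(d), so it is not an extreme point. Choose $\varphi^i\ne0$ with $x^i\pm\varphi^i\in P(H_i,T_i)$. The edge $f$ has value 0 or lies in a tight cutset, so $\varphi^i$ does not vanish on $E_i$. Choose $(\lambda_1,\lambda_2)\ne(0,0)$ with

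$$\lambda_1\varphi^1_f+\lambda_2\varphi^2_f=0,$$

and let $\varphi\in\mathbb R^E$ equal $\lambda_i\varphi^i$ on $E_i$. Then $\varphi\neq0$.

Consider a tight cutset $D$ of $G$. If it does not separate $u$ from $v$, its connected shore avoiding them lies in one $N_i$. Then $D$ is tight in $H_i$, and $\varphi(D)=0$. If it separates them, then $k_1+k_2=2$ and $x(D\cap E_i)=k_i$. So $(D\cap E_i)\cup\{f\}$ is tight in $H_i$, which gives $\varphi^i(D\cap E_i)=-\varphi^i_f$. Again $\varphi(D)=0$. This contradicts the extremality of $x$. ■

## 4. Integer Polyhedra and Exact Networks

The link between prisms and disjoint cycles goes back to Dirac [4]. To obtain a rooted prism, we also need a terminal at each of the six nodes where the paths of Lemma 3.5 meet the cycles. The next two lemmas supply these terminals.

For these lemmas we keep the assumptions of Section 3. We choose $\mathcal L$ to contain every bar, which is possible because bars are disjoint. An *atom* is a minimal member $S$ of $\mathcal L$ subject to $|S|\ge3$ and $|N-S|\ge3$.

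Let $S$ be an atom, or let $S=N$ if there is no atom. No bar is split by $S$. The equations of $\mathcal L$ involving $\gamma(S)$ are those of the terminals and bars contained in $S$. In particular, no two nonterminals of $S$ are adjacent.

Let $F$ be the set of edges of $\gamma(S)$ other than bar edges. A *cluster* is a component of the graph formed by $S\cap T$ and the edges of $F$ between terminals. For a cluster $K$, let $n(K)$ be the number of its nodes that lie in no bar, and put $o(K)=x(K,N-S)$.

**Lemma 4.1** Each cluster $K$ is of one of the following types.

(i) It is a tree with no edge to a nonterminal of $S$, and $o(K)=n(K)+1$.

(ii) It is a tree with exactly one edge $g$ to a nonterminal of $S$, and $o(K)=n(K)+1-x_g$.

(iii) It has exactly one cycle, which is odd, and no edge to a nonterminal of $S$, and $o(K)=n(K)$.

**Proof:** Let $F_K$ be the set of edges of $F$ with an end in $K$. Suppose that $\varphi$ is supported on $F_K$ and that $\varphi(\delta(t))=0$ for every $t\in K$. The same then holds at every terminal. For each bar $\{a,b\}$,

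$$\varphi(\delta(\{a,b\}))=\varphi(\delta(a))+\varphi(\delta(b))-2\varphi_{ab}=0 .$$

So $\varphi$ solves the homogeneous equations of $\mathcal L$, and $\varphi=0$. It follows that $|F_K|\le|K|$ and that $K$ has no even cycle. As $K$ is connected, only the three stated shapes are possible.

Now add the equations at the nodes of $K$ and subtract the contribution of the bar edges. The result is $|K|+n(K)$. Each edge of the cluster has value $1/2$ and so contributes 1 to this sum. The formulas for $o(K)$ follow. ■

A *guard* of a nonterminal $u$ is a neighbor of $u$ that has degree 2 in $G$ and belongs to a bar. Its other neighbor is a terminal, so distinct nonterminals have no common guard. If a cluster of type (ii) has $o(K)=0$, then $n(K)=0$ and $x_g=1$. Such a cluster is therefore a single guard.

**Lemma 4.2** An atom $S$ contains a cycle with at least two terminals. Every nonterminal of $S$ has a guard.

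**Proof:** Suppose that $G(S)$ is a tree. Each leaf sends value at least 1 to $N-S$. For a terminal this follows from Lemma 3.1(b), and a nonterminal leaf sends at least two edges. So the tree is a path, each end sends exactly 1, and the interior nodes have degree 2 in $G$.

The interior nodes are thus terminals. Since $|S|\ge3$, all edges of the path have value 1. By Lemma 3.1(c) the ends are terminals too. Then two bars meet, a contradiction. So $G(S)$ has a cycle. It contains at least two terminals because the nonterminals of $S$ are pairwise nonadjacent.

Now suppose that a nonterminal $u\in S$ has no guard. Each edge at $u$ either lies in $\delta(S)$ or leads to a cluster of type (ii) with $o(K)>0$, and different edges lead to different clusters. This yields three distinct edges of $\delta(S)$, none incident with a cluster of type (i). Their total value is at least $3/2$. A cluster of type (i) would add at least 1 to $x(\delta(S))$, so there is none.

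Hence $|F|=|S\cap T|$, and exactly $|\gamma(S)|$ equations involve $\gamma(S)$. By (3.2), the three edges have integral values. This gives $x(\delta(S))\ge3$, a contradiction. ■

We now return to arbitrary networks.

**Theorem 4.3** All extreme points of $P(G,T)$ are integral if and only if $(G,T)$ has no pyramid or prism minor.

**Proof:** Necessity follows from Theorem 2.1. A network with a fractional extreme point has a critical minor. So it suffices to find a pyramid or a prism in a critical network.

First suppose that there is an atom $S_1$. Then $N-S_1$ contains an atom $S_2$. Lemma 4.2 gives a cycle in each, and Lemma 3.5 joins them by three disjoint paths. We obtain a subdivision $R$ of the prism.

For each nonterminal branch node $u$ of $R$, choose a guard $g(u)$. These guards are distinct. They have degree 2 in $G$, so none is a branch node. If $g(u)$ lies on $R$, both of its edges do, including the one to $u$. Contracting each edge $ug(u)$ therefore leaves a subdivided prism whose six branch nodes are terminals.

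Now suppose that there is no atom, and apply Lemma 4.1 with $S=N$. Every cluster has $o(K)=0$. So there is none of type (i), and those of type (ii) are guards. In a cluster of type (iii), every node lies in a bar and has exactly two other edges, both of value $1/2$. Such a cluster is an odd cycle. Thus the bars partition $T$, and all edges outside these cycles have value 1.

Since $x$ is fractional, at least one cluster is a cycle. If two are, Lemma 3.5 gives a prism minor. So assume that exactly one, $C$, is a cycle.

As $|T|$ is even and $|C|$ is odd, there is a guard, and hence a nonterminal $u$. All neighbors of $u$ are guards. By Lemma 3.1(d), deleting the nodes of $C$ leaves a forest. Every node of $G$ has degree at least 2, so three edges at $u$ extend to paths through this forest that stop on reaching $C$.

Each node of $C$ has only one edge outside $C$. Therefore the three paths have distinct ends and share only $u$. On each path the node after $u$ is a guard, which is a terminal not on $C$. Together with $C$, the paths give a pyramid minor. ■

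**Theorem 4.4** Suppose that $(G,T)$ has no theta minor, and let $x$ be an integral extreme point of $P(G,T)$. Then each block of its support is either a single edge of value 2 or a cycle of edges of value 1. In particular, $x$ is a tour.

**Proof:** We may assume $x>0$. Every edge lies in a tight cutset, and both shores of that cutset are connected. Hence bridges have value 2 and all other edges have value 1.

Suppose that some block is neither an edge nor a cycle. Then two nodes $u,v$ are joined by three internally disjoint paths $Q_1,Q_2,Q_3$. Let $Q$ be their union.

A tight cutset containing an edge of $Q_i$ has two edges. It cannot separate $u$ from $v$, so both edges are on $Q_i$. Its shore avoiding $u$ and $v$ meets $Q$ exactly in the subpath of $Q_i$ between these edges.

Fix $i$. If these subpaths met pairwise, they would have a common node $w$. The vector equal to $1$ on $Q_i$ before $w$, to $-1$ on $Q_i$ after $w$, and to $0$ elsewhere would then solve all the homogeneous tight equations. So two of the subpaths are disjoint.

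We thus obtain six tight sets, two for each $i$, that meet $Q$ in disjoint subpaths. The intersection of two of them contains no node of $Q$, while any edge leaving it would belong to $Q$. As $G$ is connected, the intersection is empty. Each of the six sets is connected and contains a terminal, so contracting them exhibits a theta minor. This proves the claim about the blocks.

The support is connected and contains $T$, and $x(\delta(v))$ is even for every node $v$. So $x$ is a tour. ■

**Theorem 4.5** For a network $(G,T)$, the following are equivalent.

(a) $(G,T)$ is exact.

(b) $(G,T)$ has no theta, pyramid or prism minor.

(c) $(G,T')$ is exact for every $T'\subseteq T$ with $|T'|=6$.

**Proof:** Theorem 2.1 shows that (a) implies (b), and Theorems 4.3 and 4.4 give the converse. Each of the three minors uses six terminals. So (b) holds for $T$ if and only if it holds for every six-element subset of $T$. ■

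**Remark 4.6** By Theorems 2.1 and 4.5, the worst ratio of shortest tour to subtour bound in a given network is either 1 or at least $10/9$.

Exactness can be tested in polynomial time. Try all choices of six terminals, and use the algorithm of Robertson and Seymour [9] for finding a fixed minor with prescribed roots. In an exact network, a shortest tour for rational $l\ge0$ can be found in polynomial time. Indeed, separation over $P(G,T)$ is a minimum cut problem, so an optimal extreme point can be computed [7].

The next class has unbounded treewidth and arbitrarily many terminals.

**Theorem 4.7** Let $G$ be planar, with all terminals except at most one on the boundary of a single face. Then $(G,T)$ is exact.

**Proof:** Add a node $w$ in that face, adjacent to the terminals on its boundary. If $(G,T)$ had one of the three minors, then that graph would remain planar after joining $w$ to five of its terminals. Name the triples so that these include $a_1,a_2,a_3$. Contract $b_1,b_2,b_3$, with their star or triangle, to one node $b$.

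If the $a_i$ form a triangle, they form $K_5$ with $w$ and $b$. If they are joined to a center $p$, they form $K_{3,3}$ with $w$, $b$ and $p$. Both are impossible. ■

The *Steiner cut dominant* is the convex hull of the incidence vectors of the Steiner cutsets, plus $\mathbb R^E_+$. By blocking duality [6], its facets other than the nonnegativity constraints are given by $xy\ge2$, where $x$ ranges over the extreme points of $P(G,T)$. The Steiner tree and Steiner cactus inequalities of [2] are those in which $x$ has the form described in Theorem 4.4. Theorems 4.3–4.5 therefore give the following statement. It extends both the main theorem of [1] and the five-terminal theorem of [2].

**Theorem 4.8** The Steiner cut dominant of $(G,T)$ has a description with integral coefficients and right-hand sides in $\{0,1,2\}$ if and only if there is no pyramid or prism minor. It is described by the nonnegativity, Steiner tree and Steiner cactus inequalities if and only if there is no theta, pyramid or prism minor.

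## 5. Packing Steiner Cutsets in Exact Networks

Call $l:E\to\mathbb Z_+$ *even* if every cycle has even length. A *packing* is a list of Steiner cutsets, with repetitions allowed, that uses each edge $e$ at most $l(e)$ times. A packing of size $k$ shows that every tour has length at least $2k$.

We prove that such a certificate of optimality always exists in an exact network with even lengths. The statement is an analogue for tours of Seymour's theorem on $T$-joins and $T$-cuts [10].

**Theorem 5.1** A network is exact if and only if, for every even $l$, the minimum length of a tour is twice the maximum size of a packing.

**Proof:** The subtour bound is at least twice the size of any packing. So if the network is not exact, equality fails for the lengths of Theorem 2.1 multiplied by 2.

Assume that it is exact, and let $\tau$ be the minimum length of a tour. Then $\tau$ is even. We find a packing of size $\tau/2$ by induction on $|T|+l(E)$. We may assume $\tau>0$.

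Choose $t\in T$, and let $\tau'$ be the minimum length of a closed walk through $T-t$. If $\tau'=\tau$, then $|T|\ge3$. The network $(G,T-t)$ is exact by Theorem 4.5, and the packing obtained for it by induction serves for $T$. So assume $\tau'\le\tau-2$.

By exactness and linear programming duality, there are weights $y_S\ge0$ on the Steiner sets containing $t$ such that

$$\sum_S y_S=\tau/2,\qquad \sum_{S:\,e\in\delta(S)}y_S\le l(e)\quad(e\in E).$$

A closed walk through $T-t$ crosses $\delta(S)$ at least twice whenever $S\cap T\ne\{t\}$. So these sets have total weight at most $\tau'/2$. The sets with $S\cap T=\{t\}$ therefore have total weight at least 1. Lower their weights by a total of exactly 1, keeping them nonnegative, and call the new weights $y'$.

Let $\mu(r,s)$ be the total $y'$-weight of the sets that separate $r$ from $s$. It satisfies the triangle inequality. If $d$ denotes distance with respect to $l$, then for $r,s\in T-t$,

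$$\mu(r,s)\le d(r,s),\qquad \mu(t,s)\le d(t,s)-1. \tag{5.1}$$

In particular, $t$ is the only terminal in $Z=\{v:d(t,v)=0\}$. Put $l'=l-\chi^{\delta(Z)}$. These lengths are nonnegative and even, and $l'(E)<l(E)$.

We claim that every path between two terminals has $l'$-length at least their $\mu$-distance. A path from $s\in T-t$, stopped at its first node in $Z$, has $l'$-length at least $d(t,s)-1\ge\mu(t,s)$. This settles paths ending at $t$. It also shows that a path between $r,s\in T-t$ that meets $Z$ has $l'$-length at least $\mu(r,t)+\mu(t,s)\ge\mu(r,s)$. A path avoiding $Z$ keeps its length, so (5.1) applies to it. This proves the claim.

Every tour can be split into walks that join the terminals in some cyclic order $s_1,\dots,s_m$, with $s_{m+1}=s_1$. Its $l'$-length is therefore at least

$$\sum_{j=1}^m\mu(s_j,s_{j+1})\ \ge\ 2\sum_S y'_S\ =\ \tau-2 .$$

By induction, $l'$ admits a packing of size at least $\tau/2-1$. Adding $\delta(Z)$ gives the required packing for $l$. ■

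**Remark 5.2** Suppose that $(G,T)$ has none of the three minors. If $G$ is bipartite, then a shortest closed walk through $T$ has exactly twice as many edges as there are members in a largest family of edge disjoint Steiner cutsets. For any such network and any integral $l\ge0$, applying the theorem to $2l$ gives a half-integral optimal dual solution.

One question remains open, with the roles of tours and cutsets exchanged. Let $(G,T)$ be exact, and let $c\in\mathbb Z_+^E$ have even degree at every node and value at least $2k$ on every Steiner cutset. Theorem 4.5 shows that $c$ contains a fractional packing of tours of total weight $k$. We do not know whether it always contains an integral packing of $k$ tours.
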